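\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\av}{\bm{a}}
\newcommand{\w}{\bm{w}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Convergence Rate of\\ Coordinate Descent with Marginal Decreases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The max\_r rule of Salehi, Thiran and Celis updates the coordinate whose guaranteed decrease of the cost is largest. Their main theorem gives it an $O(1/t)$ rate after a logarithmic burn-in. Its proof separates two step-size regimes, runs an induction through each, and establishes the base case by contradiction. We obtain the same bound, with the same constants, in two steps. First, one trial step size bounds the progress in both regimes. Then one integral counts the iterations, burn-in included. The argument also removes the condition on the starting point from their guarantee for bandit sampling. Two hypotheses that the original proof uses are missing from the printed theorem. We make them explicit and show by example that neither can be dropped.
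\end{abstract}

\section{Introduction}
Training a regularized linear model, in its primal or its dual form, amounts to minimizing
\begin{equation}\label{eq:cost}
F(\x)=f(A\x)+\sum_{i=1}^d g_i(x_i),
\end{equation}
where $A=[\av_1,\dots,\av_d]\in\R^{n\times d}$ holds the data, $f$ is convex and smooth, and each $g_i$ is convex. In Lasso, for instance, $f$ is a squared error and $g_i(u)=\lambda|u|$.

Coordinate descent changes one entry of $\x$ per iteration, and its speed depends on which entry it picks. Salehi, Thiran and Celis \cite{STC} attach to each coordinate a guaranteed improvement $r_i$, its \emph{marginal decrease}. Their algorithm max\_r picks the largest one, and their algorithm B\_max\_r estimates the largest one from bandit feedback. Their main result \cite[Theorem~2]{STC} bounds the sub-optimality $\epsilon$ of max\_r by
\begin{equation}\label{eq:target}
\epsilon(\x^t)\le\frac{8L^2\eta^2/\beta}{2d+t-t_0}
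\qquad\text{for } t\ge t_0=\max\Big\{1,\;2d\log\frac{d\beta\,\epsilon(\x^0)}{4L^2\eta^2}\Big\}.
\end{equation}
Here $1/\beta$ is the smoothness of $f$, $L$ bounds the supports of the $g_i$, and $\eta$ is small when one coordinate carries much of the duality gap.

In this work, we give a short proof of \eqref{eq:target}. The marginal decrease is the maximum of a quadratic over step sizes in $[0,1]$, so any step size bounds it from below. With $C=8L^2\eta^2/\beta$, a single choice shows that every iteration removes at least a fraction $1/\max\{2d,C/\epsilon\}$ of the current error $\epsilon$. It follows that
\[
t\le\int_{\epsilon(\x^t)}^{\epsilon(\x^0)}\max\Big\{2d,\frac Cy\Big\}\frac{dy}{y},
\]
and evaluating the integral gives \eqref{eq:target}. There is no induction, no case analysis on the step size and no separate treatment of the burn-in. We prove the descent inequality as well, so that no lemma is imported from \cite{STC} or its predecessors. The complete proof is Appendix~\ref{app:main}. Trial steps and integral comparisons are both established tools, and Section~\ref{sec:related} credits them.

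The statement itself needs care. Read word for word, the theorem in \cite{STC} can fail if the columns of $A$ have unequal norms, or if a strongly convex $g_i$ has unbounded support (Section~\ref{sec:examples}). We prove it under the hypotheses that its original proof uses, which coincide with the printed ones when the norms are equal and all supports are $L$-bounded. We also give a version for unequal norms that keeps the printed definition of $\eta$.

\section{Technical Contributions}

\subsection{Preliminaries}\label{sec:prelim}
Throughout, $f:\R^n\to\R$ is convex and $1/\beta$-smooth. Each $g_i:\R\to\R\cup\{+\infty\}$ is proper, closed and $\mu_i$-strongly convex with $\mu_i\ge0$, and has bounded support if $\mu_i=0$ (see Appendix~\ref{app:def}). We write $\epsilon(\x)=F(\x)-\min F$, and we start from a point $\x^0$ with $F(\x^0)<\infty$.

Given $\x$ with $F(\x)<\infty$, let $\w=\nabla f(A\x)$ and
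\[
\phi_i(u)=g_i(u)+u\,\av_i^\top\w .
\]
Let $u_i$ be the minimizer of $\phi_i$ nearest to $x_i$. The \emph{coordinate-wise duality gap}, the \emph{dual residue} and the \emph{duality gap} are
\[
G_i=\phi_i(x_i)-\phi_i(u_i)\ge0,\qquad \kappa_i=u_i-x_i,\qquad G=\sum_{i=1}^dG_i .
\]
These are the quantities that \cite{STC} defines through convex conjugates, because $g_i^\star(-\av_i^\top\w)=-\min\phi_i$ and $\partial g_i^\star(-\av_i^\top\w)$ is the set of minimizers of $\phi_i$. Conjugates play no further role.

\subsection{Marginal Decreases}
The \emph{reference update} of coordinate $i$ replaces $x_i$ by $x_i+s_i\kappa_i$. Its step size and its marginal decrease are defined in \cite{STC} as
\begin{equation}\label{eq:sr}
s_i=\min\Big\{1,\frac{G_i+\mu_i\kappa_i^2/2}{\kappa_i^2(\mu_i+\|\av_i\|^2/\beta)}\Big\},
\qquad
r_i=\begin{cases}
G_i-\|\av_i\|^2\kappa_i^2/(2\beta)&\text{if }s_i=1,\\
s_i(G_i+\mu_i\kappa_i^2/2)/2&\text{otherwise,}
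\end{cases}
\end{equation}
where we take $s_i=1$ if the denominator vanishes. All results below hold for every update rule in the class $\mathcal H$ of \cite{STC}. These are the rules that do at least as well as the reference update, either on $F$ or on its upper model (Definition~\ref{def:H}).

We use \eqref{eq:sr} only once, to recognize $r_i$ as the maximum of
\[
q_i(s)=sG_i+\frac{\mu_i}{2}s(1-s)\kappa_i^2-\frac{s^2\|\av_i\|^2\kappa_i^2}{2\beta}.
\]

\begin{lemma}\label{lem:descent}
We have $\epsilon(\x)\le G$. Moreover, if $\x^+$ is obtained from $\x$ by updating coordinate $i$ with a rule in $\mathcal H$, then
\[
F(\x)-F(\x^+)\;\ge\; r_i\;=\;\max_{0\le s\le1}q_i(s)\;\ge\;0 .
\]
\end{lemma}

The middle term of $q_i$ is non-negative on $[0,1]$, and therefore
\begin{equation}\label{eq:trial}
r_i\ge sG_i-\frac{(s\|\av_i\|\kappa_i)^2}{2\beta}\qquad\text{for every }s\in[0,1].
\end{equation}
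In this way $\mu_i$ leaves the analysis before a step size is chosen.

\subsection{Greedy Algorithms (Full Information Setting)}
The algorithm max\_r passes from $\x^l$ to $\x^{l+1}$ by updating a coordinate with the largest $r_i$, with ties broken arbitrarily. Its progress is thus at least $q_j(s)$ for any coordinate $j$ and any $s\in[0,1]$ that we care to try. When the $g_i$ are strongly convex, the step that cancels the last two terms of $q_j$ gives the linear rate of \cite[Theorem~1]{STC}.

\begin{theorem}\label{thm:linear}
Let $\mu_i>0$ for all $i$. At every iterate of max\_r with $G(\x^l)>0$,
\[
\epsilon(\x^{l+1})\le\epsilon(\x^l)\Big(1-\max_{i}\frac{\mu_i\,G_i(\x^l)}{(\mu_i+\|\av_i\|^2/\beta)\,G(\x^l)}\Big).
\]
\end{theorem}

The main theorem allows $\mu_i\ge0$. We state it with a parameter $D$ in place of $d$, which adds nothing to the proof.

\begin{theorem}\label{thm:main}
Let $D,\eta,L>0$ and $C=8L^2\eta^2/\beta$. Suppose that at each of the iterates $\x^0,\dots,\x^{t-1}$ of max\_r some coordinate $j$, not necessarily the selected one, satisfies
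\begin{equation}\label{eq:witness}
G\le D\,G_j,\qquad G\,\|\av_j\|\le\eta\,G_j,\qquad |\kappa_j|\le2L .
\end{equation}
Then, for every real $t_0$ with $\max\{0,\,2D\log(2D\epsilon(\x^0)/C)\}\le t_0\le t$,
\[
\epsilon(\x^t)\le\frac{C}{2D+t-t_0}.
\]
\end{theorem}

A coordinate with the largest gap satisfies $G\le d\,G_j$. If $g_j$ has $L$-bounded support, then $|\kappa_j|\le|u_j|+|x_j|\le2L$. Taking $D=d$ therefore gives the result of \cite{STC}.

\begin{corollary}[{\cite[Theorem~2]{STC}}]\label{cor:main}
Let every $g_i$ have $L$-bounded support. Suppose that $\eta>0$ and that, at each of $\x^0,\dots,\x^{t-1}$, a coordinate $j$ with the largest gap satisfies $G\|\av_j\|\le\eta\,G_j$. Then \eqref{eq:target} holds.
\end{corollary}

\emph{How does this compare with the printed statement?}
There are two differences.\footnote{We read the $t$ iterations in that statement as those that start from $\x^0,\dots,\x^{t-1}$, as its proof does.} First, the statement in \cite{STC} asks for $L$-bounded support only when $\mu_i=0$, but its proof uses $|\kappa_i|\le2L$ whatever $\mu_i$ is. Second, the statement asks that
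\begin{equation}\label{eq:printed}
\eta\ge\min_{i}\;G\|\av_i\|/G_i ,
\end{equation}
but its proof applies this bound at the coordinate with the largest gap. That coordinate attains the minimum when the columns have equal norms, and need not attain it otherwise. Corollary~\ref{cor:main} assumes what the proof uses.

\emph{What does the printed $\eta$ give for unequal norms?}
If no column is zero, the coordinate that attains the minimum in \eqref{eq:printed} satisfies the first two conditions of \eqref{eq:witness} with $D=\eta/\min_i\|\av_i\|$. So, for $L$-bounded supports, \eqref{eq:target} holds with the printed $\eta$ and the same numerator once $d$ is replaced by this $D$. For unit columns we get $D=\eta$, and the dimension enters the bound only through $\eta$.

\subsection{Bandit Algorithms (Partial Information Setting)}
With probability $\varepsilon$, the algorithm B\_max\_r updates a uniformly random coordinate. Otherwise it updates the coordinate $k$ whose stored estimate of $r_k$ is largest. As in \cite{STC}, the accuracy of the estimates enters as a hypothesis.

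\begin{proposition}\label{prop:bandit}
Let every $g_i$ have $L$-bounded support, and let $\|\av_i\|=a>0$ for all $i$. Let $\eta,c\ge1$, and suppose that almost surely $G\le\eta\max_iG_i$ and $\max_ir_i\le c\,r_k$ at each of the iterates $\x^0,\dots,\x^{t-1}$ of B\_max\_r. Put
\[
p_1=\frac\varepsilon d+\frac{1-\varepsilon}{c},\qquad
p_2=\frac\varepsilon{d^2}+\frac{1-\varepsilon}{c\eta^2},\qquad
\alpha=\frac{8L^2a^2}{\beta p_2},\qquad
D=\frac1{\sqrt{p_1p_2}} .
\]
Then $\E[\epsilon(\x^t)]\le\alpha/(2D+t-t_0)$ whenever $\max\{0,\,2D\log(2D\epsilon(\x^0)/\alpha)\}\le t_0\le t$.
\end{proposition}

Proposition~2 of \cite{STC} has the same $\alpha$ and requires $\epsilon(\x^0)^2\le2\alpha L^2a^2p_1/\beta$. This requirement is equivalent to $2D\epsilon(\x^0)\le\alpha$, that is, to $t_0=0$ being admissible above. Since $D\ge1$, Proposition~\ref{prop:bandit} contains that result and extends it to every starting point.

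\section{Related Work}\label{sec:related}
Bounds of the shape \eqref{eq:target} appear for uniform sampling in the analyses of stochastic dual coordinate ascent \cite{SZ} and of block-coordinate Frank--Wolfe \cite{LJSP}. Both first bound a geometric phase and then start an induction. Sampling according to the coordinate-wise gaps is studied in \cite{OALDL,PCJ}, and greedy selection by these gaps in \cite{DPJ}.

Our one-step estimates come from this line of work. Lemma~\ref{lem:descent} restates \cite[Lemma~1]{STC}, which rests on \cite[Lemma~3.1]{PCJ}. We prove it by the usual conditional-gradient computation; see \cite{Bach,LJSP} for the link between the duality gap and the Frank--Wolfe gap. Leaving the step size free in the analysis, and the particular step behind Theorem~\ref{thm:linear}, are found in \cite{SZ}. Steps inversely proportional to the sampling probability, and hence to $G_j/G$ under gap sampling, are used in \cite{PCJ}.

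We know of no later proof of \eqref{eq:target}. The shortest alternative we know is to adapt the analysis of conditional gradient methods with adaptive steps, as in \cite[Theorem~1]{Pena} or \cite{DOSSS}. That analysis derives a recursion like the one in Lemma~\ref{lem:count} from the clipped optimal step. It then defines the first time at which the error falls below a threshold, bounds the error geometrically up to that time, and solves a second recursion afterwards. Because the switching time is an integer, one must also round $t_0$ up or account for its fractional part; the induction in \cite{STC} treats $t_0$ as an integer. In contrast, one integral covers both phases and any real $t_0$.

Counting steps by integrating the reciprocal of the progress is the idea of the variable drift theorem \cite{MRC,Joh}; see \cite[Theorem~3]{Len} for its statement and history. It also appears in the work of Karp, Upfal and Wigderson \cite{KUW}. Lemma~\ref{lem:count} is a deterministic instance. Our contribution is to observe that \eqref{eq:target} is the value of such an integral, and to reach its integrand with a single trial step.

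\section{Counterexamples}\label{sec:examples}
We show that neither of the two adjustments to the printed theorem can simply be omitted. Nothing in this section is used in the proofs.

\subsection{Unequal Column Norms}
Fix an integer $T\ge12$. Let $\rho\in(0,1)$ satisfy $\rho^{2T}=1/2$, and put $\delta=(1-\rho^2)/4\le1/8$. Take $n=d=3$, $f(\bm v)=\|\bm v\|^2/2$, and a matrix $A$ with
\[
\|A\x\|^2=\frac{2}{1-\rho^2}\big(x_1^2-2\rho x_1x_2+x_2^2\big)+\frac{\delta^2}{9}x_3^2 .
\]
Let $g_1=g_2=0$ and $g_3(u)=\delta u$ on $[0,1]$, all three being $+\infty$ elsewhere. Then $\beta=L=1$, $\mu_i=0$ and $\min F=0$. Start at $\x^0=(1,\rho,1)$.

Suppose that $x_3=1$ and $\{x_1,x_2\}=\{\rho^l,\rho^{l+1}\}$ with $l\le T$. Then $F(\x)=\rho^{2l}+\delta+\delta^2/18$. Among the first two coordinates, the smaller has $G_i=r_i=0$. The larger has $G_i=2\rho^{2l}$, $s_i=1-\rho^2$ and $r_i=(1-\rho^2)\rho^{2l}\ge2\delta$. The third coordinate has $r_3\le G_3=\delta+\delta^2/9<2\delta$. Hence max\_r selects the larger of the first two, and the reference update moves it to $\rho^{l+2}$. This is the unique minimizer of $F$ along that coordinate, and the upper model is exact here, so every rule in $\mathcal H$ makes the same move. The description therefore applies to $\x^l$ for all $l\le T$.

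At these iterates $G\|\av_3\|/G_3\le3\cdot(\delta/3)/\delta=1$, so \eqref{eq:printed} allows $\eta=1$. Since $\epsilon(\x^0)<4/3$, we have $t_0=1$, and \eqref{eq:target} would give $\epsilon(\x^T)\le8/(T+5)<1/2$. In fact $\epsilon(\x^T)>1/2$, however large $T$ is.

\subsection{Unbounded Support}
Take $A=[1\;\;1]$, $f=0$ and $\beta=1$. Let $g_1(u)=\mu u^2/2$ on $\R$ with $\mu>0$, and let $g_2$ be $0$ on $[-1,1]$ and $+\infty$ elsewhere. Run max\_r with the reference update from $\x^0=(\sqrt{2/\mu},0)$. At every iterate $G_2=0$, $\kappa_1=-x_1$ and $s_1=\mu/(1+\mu)$, so $\epsilon(\x^t)=(1+\mu)^{-2t}$. The printed hypotheses allow $L=\eta=1$, which gives $t_0=1$. Then \eqref{eq:target} would give $\epsilon(\x^6)\le8/9$, which is false for small $\mu$.

\section{Conclusion}
The convergence bound of max\_r follows from one trial step and one integral. The proof uses only the three inequalities \eqref{eq:witness}, at one coordinate per iteration, and it carries over to bandit sampling from any starting point. The accuracy $c$ of the bandit estimates remains an assumption, here as in \cite{STC}. It would be useful to bound it in terms of the data and of how often the estimates are refreshed.

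\appendix
\section*{Appendix}

\section{Basic Definitions}\label{app:def}

\begin{definition}
A differentiable function $f$ is \emph{$1/\beta$-smooth} if $f(\bm v+\bm h)\le f(\bm v)+\nabla f(\bm v)^\top\bm h+\|\bm h\|^2/(2\beta)$ for all $\bm v,\bm h$. A function $g:\R\to\R\cup\{+\infty\}$ is \emph{$\mu$-strongly convex} if
\[
g\big((1-s)x+su\big)\le(1-s)g(x)+s\,g(u)-\frac\mu2s(1-s)(u-x)^2
\]
for all $s\in[0,1]$ and all $x,u$ at which $g$ is finite. It has \emph{$L$-bounded support} if $g=+\infty$ outside $[-L,L]$.
\end{definition}

\begin{definition}[$\mathcal H$, {\cite[Definition~4]{STC}}]\label{def:H}
Let $\bm e_i$ be the $i$th unit vector. The \emph{upper model} at $\x$ along coordinate $i$ is
\[
M_i(\Delta)=\phi_i(x_i+\Delta)-\phi_i(x_i)+\frac{\|\av_i\|^2\Delta^2}{2\beta},
\]
written $\widehat F_P(\x,\x+\Delta\bm e_i)$ in \cite{STC}. An update rule belongs to $\mathcal H$ if, for every $\x$ and $i$, its output $\x^+=\x+\Delta\bm e_i$ satisfies
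\[
F(\x^+)\le F(\x+s_i\kappa_i\bm e_i)\qquad\text{or}\qquad M_i(\Delta)\le M_i(s_i\kappa_i).
\]
\end{definition}

\section{Proofs}

\subsection{The Main Theorem}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Convexity of $f$ gives $F(\x)-F(\bm y)\le\sum_i\big(\phi_i(x_i)-\phi_i(y_i)\big)\le G$ for every $\bm y$, so $\epsilon(\x)\le G$.

Smoothness gives $F(\x+\Delta\bm e_i)-F(\x)\le M_i(\Delta)$ for every $\Delta$. Under either condition of Definition~\ref{def:H}, it follows that
\[
F(\x^+)-F(\x)\le M_i(s_i\kappa_i)\le-q_i(s_i),
\]
where the second inequality is the $\mu_i$-strong convexity of $\phi_i$ between $x_i$ and $u_i$.

Finally, $q_i(s)=Ps-Qs^2/2$, where $P\ge0$ and $Q\ge0$ are the numerator and the denominator in the formula \eqref{eq:sr} for $s_i$. So $s_i$ maximizes $q_i$ on $[0,1]$. The maximum is $P-Q/2$ if $s_i=1$ and $s_iP/2$ otherwise, which is $r_i$, and it is at least $q_i(0)=0$.
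\end{proof}

\begin{lemma}\label{lem:count}
Let $C,D>0$ and $m(y)=\max\{2D,C/y\}$. Let $\epsilon_0,\dots,\epsilon_t>0$ satisfy $\epsilon_l-\epsilon_{l+1}\ge\epsilon_l/m(\epsilon_l)$ for all $l<t$. If $\max\{0,\,2D\log(2D\epsilon_0/C)\}\le t_0\le t$, then $\epsilon_t\le C/(2D+t-t_0)$.
\end{lemma}

\begin{proof}
The function $m(y)/y$ is decreasing, so its integral over each $[\epsilon_{l+1},\epsilon_l]$ is at least $1$. Let $B=C/(2D)$. Since $\epsilon_0\le Be^{t_0/(2D)}$, and $m=2D$ on $[B,\infty)$,
\[
t\;\le\;\int_{\epsilon_t}^{Be^{t_0/(2D)}}\frac{m(y)}y\,dy\;=\;t_0+\int_{\epsilon_t}^{B}\frac{m(y)}y\,dy .
\]
As $t\ge t_0$, this forces $\epsilon_t\le B$. The last integral is then $\int_{\epsilon_t}^BCy^{-2}\,dy=C/\epsilon_t-2D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The errors $\epsilon_l=\epsilon(\x^l)$ are non-increasing by Lemma~\ref{lem:descent}, so we may assume that $\epsilon_0,\dots,\epsilon_t>0$. Fix $l<t$, let $j$ satisfy \eqref{eq:witness} at $\x^l$, and put
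\[
m=\max\{2D,\,C/\epsilon_l\},\qquad s=\frac{2\epsilon_l}{m\,G_j}.
\]
Because $0<\epsilon_l\le G$, the conditions \eqref{eq:witness} give $G_j>0$, $s\le2D/m\le1$ and $s\|\av_j\||\kappa_j|\le4L\eta/m$. By the greedy choice and \eqref{eq:trial},
\[
\epsilon_l-\epsilon_{l+1}\;\ge\;r_j\;\ge\;\frac{2\epsilon_l}{m}-\frac{C}{m^2}\;\ge\;\frac{\epsilon_l}{m}.
\]
Lemma~\ref{lem:count} completes the proof.
\end{proof}

\subsection{The Linear Rate and the Bandit Rate}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
At $\sigma_i=\mu_i/(\mu_i+\|\av_i\|^2/\beta)\in(0,1]$ the last two terms of $q_i$ cancel, so $r_i\ge\sigma_iG_i$. By Lemma~\ref{lem:descent},
\[
\epsilon(\x^l)-\epsilon(\x^{l+1})\ge\max_i\sigma_iG_i\ge\epsilon(\x^l)\max_i\sigma_iG_i/G .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bandit}]
Let $\epsilon_l=\E[\epsilon(\x^l)]$. As before, we may assume that $\epsilon_0,\dots,\epsilon_t>0$. Fix $l<t$ and the deterministic number $m=\max\{2D,\alpha/\epsilon_l\}$.

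Condition on the history up to $\x^l$, and let $j$ be a coordinate with the largest gap. Put $\pi_j=p_1$, and $\pi_i=\varepsilon/d$ for $i\ne j$. Since $r_k\ge r_j/c$, the conditional expected decrease of $F$ is at least $\sum_i\pi_ir_i$.

Suppose that $G>0$, and let $S=\sum_i\pi_iG_i^2$. Then $S\ge p_1G_j^2$. Also $S\ge p_2G^2$, because $\sum_iG_i^2\ge G^2/d$ and $G_j\ge G/\eta$. Multiplying these two bounds gives $GG_j\le DS$, so every trial step $\sigma_i=2GG_i/(mS)$ lies in $[0,1]$. By \eqref{eq:trial} and $|\kappa_i|\le2L$,
\[
\sum_i\pi_ir_i\ge\sum_i\pi_i\Big(\sigma_iG_i-\frac{2L^2a^2}{\beta}\sigma_i^2\Big)
=\frac{2G}{m}-\frac{8L^2a^2G^2}{\beta m^2S}
\ge\frac{2\epsilon(\x^l)}{m}-\frac{\alpha}{m^2}.
\]
The inequality between the two ends also holds if $G=0$, when the right end is negative. Taking expectations gives $\epsilon_l-\epsilon_{l+1}\ge2\epsilon_l/m-\alpha/m^2\ge\epsilon_l/m$, and Lemma~\ref{lem:count} applies with $C=\alpha$.
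\end{proof}

\end{document}
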